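# Universal Privacy Mechanisms for Pointwise Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise maximal leakage (PML) permits much higher utility than local differential privacy, but its optimal mechanisms depend on the distribution of the private data. We show that for $n$ independent records with a common distribution, this distribution need not be known. Our mechanisms see only the private records and satisfy $\varepsilon$-PML for every record under every distribution, with no probability of failure. Their utility approaches that of the best mechanism for the true distribution, and we call the remaining loss the redundancy. For every Lipschitz $f$-information and every sufficiently large alphabet size $N$, including $N=\infty$, we prove that the minimax redundancy has order $\min\{\sqrt{N/n},\,n^{-1/3}\}$. For mutual information, the same holds up to a logarithmic factor. We further characterize the decision problems that admit universal mechanisms by a redundancy quantity from source coding. Finally, on a fixed finite alphabet, exact privacy and vanishing redundancy remain possible against adversaries who know $o(n/\log n)$ of the other records.

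## I. Introduction

Let $X\sim P$ be a private record and let $Z$ be a release that depends on it. *Pointwise maximal leakage* (PML) [1] limits the factor by which observing $Z$ can raise the probability of any value of $X$. Mechanisms tailored to $P$ can be far more useful under this constraint than under local differential privacy (LDP) [2].

The designer, however, rarely knows $P$, and the obvious ways of removing this dependence destroy the advantage. A single-record mechanism that satisfies $\varepsilon$-PML for all $P$ is $\varepsilon$-LDP [3]. A database mechanism that satisfies $\varepsilon$-PML for each record under all product distributions is $\varepsilon$-differentially private [4].

Grosse, Saeidian, Oechtering and Skoglund [5] compared this situation to source coding, where universal codes made knowledge of the source unnecessary. They estimate $P$ from samples and design a mechanism for an $\ell_1$-ball around the estimate. Their guarantee fails with some probability $\delta>0$ and does not cover the samples used for estimation. It also requires a radius below twice the smallest estimated mass, which takes at least order $N^3$ samples on $N$ symbols. Later work obtains exact guarantees by assuming a known lower bound on all masses [6], [7].

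Taken literally, the analogy asks for more. A universal code uses no training data, is lossless for every source, and asymptotically matches the code designed for the true source. Is there a privacy mechanism that uses no public data, is exactly $\varepsilon$-PML for every $P$, and asymptotically matches the mechanism designed for the true $P$? We show that there is, and we determine how fast the loss can vanish. It vanishes uniformly even on an infinite alphabet, where universal lossless coding is impossible [8].

### A. Overview of Contributions and Outline

The construction rests on one observation. Suppose that $n$ exchangeable records are assigned to $n$ slots, and that no record receives any slot with probability above $e^\varepsilon/n$. Then the assignment satisfies $\varepsilon$-PML, however it depends on the data. Only the description of what the slots mean needs separate protection, and a vanishing share of the privacy budget suffices for that. Our contributions are as follows.

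- We define universal PML mechanisms and their redundancy, and state the minimax rate (Section III).
- We achieve vanishing redundancy for every continuous sub-convex utility on a finite alphabet, and for every $f$-information on a countable alphabet (Section IV).
- We prove a converse for all universal mechanisms, which matches these bounds for Lipschitz $f$ (Section V).
- We give a necessary and sufficient condition for universality when the mechanism must output decisions, and we treat adversaries with side information (Section VI).

Section VII discusses related work and Section VIII concludes. Longer proofs are in the Appendices.

## II. Preliminaries and Notation

The alphabet $\mathcal X$ is finite or countably infinite, with $N=|\mathcal X|\ge2$. We fix $\varepsilon>0$ and put $\lambda=e^\varepsilon$ and $\alpha=1/\lambda$. We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the $\ell_1$-norm. The image of $P$ under a map $\phi$ is $P^\phi$. An *$n$-type* is a distribution whose masses are multiples of $1/n$. Logarithms are natural. Positive constants $c,C$ may change between lines and depend only on $\varepsilon$ and, where present, on the function $f$ below.

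### A. Pointwise Maximal Leakage

Let $\pi_Z(x)=\mathbb P(X=x\mid Z)$ be the posterior. The PML of an outcome $z$ equals $\log\sup_{x:P(x)>0}\pi_z(x)/P(x)$ [1]. Thus $Z$ satisfies *$\varepsilon$-PML* if $\pi_Z\le\lambda P$ almost surely. This property is preserved by post-processing.

### B. Utility

We write the sub-convex utilities of [2], [5] in the form
$$U(X;Z)=\mathbb E\,\Phi(\pi_Z,P),$$
where $\Phi(\pi,P)$ is defined for $\pi\le\lambda P$ and is convex in $\pi$. Post-processing cannot increase $U$. We assume that
$$|\Phi(\pi,P)-\Phi(\pi',P')|\le\omega\big(\|\pi-\pi'\|+\|P-P'\|\big)\tag{1}$$
for a continuous, concave, nondecreasing $\omega$ with $\omega(0)=0$. For finite $N$, every continuous $\Phi$ has such a modulus.

Let $U^*(P)$ be the supremum of $U(X;Z)$ over all mechanisms that satisfy $\varepsilon$-PML for $P$. For finite $N$, it is attained with $N$ outputs by Carathéodory's theorem (see also [2, Thm. 1]).

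The main example is *$f$-information*, given by
$$\Phi(\pi,P)=\sum_xP(x)f\big(\pi(x)/P(x)\big),$$
where $f:[0,\lambda]\to\mathbb R$ is continuous, convex and not affine. If $\pi=\rho P$ and $\pi'=\rho'P'$ with $\rho,\rho'$ valued in $[0,\lambda]$, then
$$\sum_xP(x)|\rho(x)-\rho'(x)|\le\|\pi-\pi'\|+\lambda\|P-P'\|.$$
By Jensen's inequality, (1) therefore holds on every alphabet with $\omega(t)=\|f\|_\infty t+\omega_f(\lambda t)$, where $\omega_f$ is a concave modulus of continuity of $f$. For Lipschitz $f$, such as total variation and $\chi^2$-information, $\omega(t)\le Ct$. For mutual information, $\omega(t)\le Ct\log(e/t)$ on $(0,1]$.

### C. Estimation and Differential Privacy

The empirical distribution $\hat P$ of $n$ independent samples satisfies $\mathbb E\|\hat P-P\|_2^2\le1/n$, and hence $\mathbb E\|\hat P-P\|\le\sqrt{N/n}$. Moreover [9],
$$\mathbb P(\|\hat P-P\|\ge\beta)\le2^Ne^{-n\beta^2/2}.\tag{2}$$

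An algorithm is *$\eta$-differentially private* ($\eta$-DP) if replacing one record changes the probability of each output event by a factor of at most $e^\eta$. We use three standard facts [10], [11].

1. Privacy parameters add under adaptive composition.
2. Adding independent Laplace noise of scale $2/(\eta n)$ to each entry of an empirical distribution is $\eta$-DP.
3. If replacing one record changes a bounded score $v$ by at most $1/n$, then sampling with density proportional to $e^{\eta nv/2}$ relative to a fixed distribution is $\eta$-DP.

## III. Universal Pointwise Maximal Leakage

A curator holds $X^n=(X_1,\dots,X_n)$, drawn independently from an unknown $P$, and publishes a single output $Z$.

**Definition 1 (Universal mechanism).** A mechanism $P_{Z|X^n}$ is *universally $\varepsilon$-PML* if, for every distribution $P$ on $\mathcal X$, every $i\in[n]$ and every $x\in\mathcal X$,
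$$\mathbb P(X_i=x\mid Z)\le\lambda P(x)\quad\text{almost surely.}$$

The adversary may know $P$ and sees everything that is published, including any estimate of $P$. Knowledge of other records is treated in Section VI-B.

**Definition 2 (Redundancy).** The *redundancy* of a universal mechanism is
$$\sup_P\Big(U^*(P)-\frac1n\sum_{i=1}^nU(X_i;Z)\Big).$$
Its infimum over all universally $\varepsilon$-PML mechanisms is denoted by $\mathcal R_n$.

Since $U(X_i;Z)\le U^*(P)$ for each $i$, processing records jointly gives no advantage when $P$ is known. Thus $\mathcal R_n$ is exactly the cost of not knowing $P$.

**Theorem 1.** *Let $U$ be an $f$-information with Lipschitz $f$. There is $N_0=N_0(\varepsilon,f)$ such that, for all $N_0\le N\le\infty$ and $n\ge3$,*
$$c\min\Big\{\sqrt{N/n},\ n^{-1/3}\Big\}\le\mathcal R_n\le C\min\Big\{\sqrt{N/n},\ n^{-1/3}\Big\}.$$
*For mutual information, the same lower bound holds, and*
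$$\mathcal R_n\le C\min\Big\{\sqrt{N/n}\,\log n,\ n^{-1/3}(\log n)^{2/3}\Big\}.$$

*Proof.* Combine Theorems 2, 3 and 4 below. In Theorem 3, take $K=\lfloor n^{1/3}\rfloor$ for Lipschitz $f$, and $K=\max\{1,\lfloor(n/\log^2n)^{1/3}\rfloor\}$ for mutual information. ∎

**Remark 1.** Every $\varepsilon$-DP mechanism, local or central, has $I(X_i;Z)\le\varepsilon^2/2$ [12]. For the uniform distribution, the optimal mutual information under $\varepsilon$-PML tends to $\varepsilon$ as $N\to\infty$ [2]. By Theorem 1, this whole advantage is asymptotically available without knowledge of $P$.

## IV. Slot Mechanisms

### A. Exact Privacy from Exchangeability

**Definition 3 (Slot mechanism).** Fix $\eta\in[0,\varepsilon]$.

1. Draw a uniform permutation $\Pi$ of $[n]$ and put $X'_l=X_{\Pi(l)}$.
2. Compute a *header* $S$ from $X'$ by an $\eta$-DP algorithm.
3. From $(X',S)$, compute any doubly stochastic $n\times n$ matrix $A$ with entries at most $\lambda e^{-\eta}/n$.
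4. Using the Birkhoff–von Neumann theorem, draw a permutation $\Sigma$ with $\mathbb P(\Sigma(l)=j\mid X',S)=A_{lj}$.
5. Publish $Z=(S,\Gamma)$, where $\Gamma=\Sigma\circ\Pi^{-1}$. Record $i$ occupies slot $\Gamma(i)$.

No stability is required in Step 3. Changing one record may change $A$ completely.

**Lemma 1.** *Every slot mechanism is universally $\varepsilon$-PML. Moreover, $\Gamma$ is uniform and independent of $S$, and on the event $\Gamma(i)=j$,*
$$\mathbb P(X_i=x\mid Z)=\mathbb E\Big[\sum_l\mathbf 1\{X'_l=x\}A_{lj}\ \Big|\ S\Big].\tag{3}$$

*Proof.* Given $\Pi$, the sequence $X'$ has law $P^n$. Hence $\Pi$ is independent of $(X',S,\Sigma)$. It follows that $\Gamma$ is uniform and independent of that triple. Since $X_i=X'_{\Sigma^{-1}(\Gamma(i))}$, we obtain (3).

Differential privacy and independence of the records give $\mathbb P(S\in E\mid X'_l=x)\le e^\eta\,\mathbb P(S\in E)$ for every event $E$. Therefore $\mathbb P(X'_l=x\mid S)\le e^\eta P(x)$, and (3) is at most $n\cdot(\lambda e^{-\eta}/n)\cdot e^\eta P(x)=\lambda P(x)$. ∎

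**Example 1 (Median split).** Let $n$ be even, $\varepsilon=\log2$ and $\eta=0$. Sort the shuffled records, send the lower half to random slots in $[n/2]$, and send the upper half to random remaining slots. Lemma 1 shows that announcing which records lie in the upper half of the sample satisfies $\varepsilon$-PML for every $P$. If $P$ is uniform on an even number of symbols, the announcement agrees with the split at the population median for all but an expected $O(\sqrt n)$ records. Hence $I(X_i;Z)\to\log2$, the largest possible value.

### B. Changing the Marginals of a Mechanism

A joint distribution $J$ with marginals $P,Q$ satisfies $\varepsilon$-PML exactly when $J\le\lambda P\otimes Q$. To use $J$ in Step 3, we must adapt it to the sample and to the available slots. The next lemma does so at a cost that depends on neither the alphabet sizes nor the smallest masses.

**Lemma 2.** *Let $P,Q$ be distributions on countable sets and let $\eta\in[0,\varepsilon]$.*

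*(a) Let $r(x,y)\in[0,\lambda]$ have row means $r_{x\bullet}=\sum_yQ(y)r(x,y)$ and column means $r_{\bullet y}=\sum_xP(x)r(x,y)$. Put*
$$\beta=\sum_xP(x)|r_{x\bullet}-1|+\sum_yQ(y)|r_{\bullet y}-1|.$$
*There is $r'$ with values in $[0,\lambda e^{-\eta}]$ and all row and column means equal to $1$, such that*
$$\sum_{x,y}P(x)Q(y)|r(x,y)-r'(x,y)|\le C(\beta+\eta).$$

*(b) Let $J\le\lambda P\otimes Q$ have marginals $P,Q$. For any $P',Q'$, there is $J'\le\lambda e^{-\eta}P'\otimes Q'$ with marginals $P',Q'$ and*
$$\|J-J'\|\le C(\|P-P'\|+\|Q-Q'\|+\eta).$$

If $J$ has second marginal $Q$ and $J\le\lambda P\otimes Q$, write $U(J,P)=\sum_yQ(y)\Phi(J(\cdot\mid y),P)$. Here $P$ need not be the first marginal of $J$.

**Lemma 3.** *For any two such pairs,*
$$|U(J,P)-U(J',P')|\le3\,\omega(\|J-J'\|+\|P-P'\|).$$
*On a finite alphabet, $|U^*(P)-U^*(P')|\le C\omega(\|P-P'\|)$.*

*Proof of Lemmas 2 and 3.* See Appendix A. ∎

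### C. Finite Alphabets

Take the header to be a noisy histogram. Label the slots with the outputs of an optimal mechanism for that histogram, in proportion to their probabilities, and obtain $A$ from Lemma 2. The header uses a share $\eta$ of the budget and adds an error of order $N/(\eta n)$. Both can be made as small as the sampling error.

**Theorem 2.** *For finite $N$ and every utility satisfying (1),*
$$\mathcal R_n\le C\,\omega\big(\sqrt{N/n}\big).$$

*Proof.* See Appendix B. ∎

### D. Arbitrary Countable Alphabets

When $N\gg n$, the distribution cannot be estimated in $\ell_1$. For $f$-information this is unnecessary. It suffices to isolate the symbols of mass at least $4/K$ and to group the others at random.

**Theorem 3.** *For every $f$-information, every $N\le\infty$ and every integer $1\le K\le n^{1/3}$,*
$$\mathcal R_n\le C\Big(\frac1K+\omega\big(\sqrt{K/n}\big)\Big).$$

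*Proof.* See Appendix C. ∎

The mechanism solves the known-distribution design problem only once, on $2K$ symbols.

## V. Optimality of the Rate

An ideal output tells the receiver that $X$ lies in a set of probability exactly $e^{-\varepsilon}$. On about $k$ nearly equiprobable symbols, perturbations of size $k^{-2}$ per symbol change which subset probabilities are available. A designer who knows the perturbations can gain order $1/k$ in utility, but detecting them takes order $k^3$ samples. This is the origin of the exponent $1/3$.

**Theorem 4.** *For every $f$-information there is $N_0=N_0(\varepsilon,f)$ such that, for $N_0\le N\le\infty$ and $n\ge1$,*
$$\mathcal R_n\ge c\min\Big\{\sqrt{N/n},\ n^{-1/3}\Big\}.$$

*Proof.* See Appendix D. ∎

Utility is evaluated with the true posterior, so the meaning of an output may change with $P$. The proof allows for this and places no restriction on the output space.

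## VI. Decision Problems and Side Information

### A. When Universal Decisions Are Possible

Suppose that the mechanism must itself output actions $Y^n\in\mathcal A^n$, where $\mathcal A$ is countable. The actions are scored by a gain function $u:\mathcal X\times\mathcal A\to[0,1]$. Let $V(P,Q)$ be the supremum of $\mathbb E_Ju$ over all $J\le\lambda P\otimes Q$ with marginals $P,Q$, and let $V^*(P)=\sup_QV(P,Q)$. Define
$$\mathcal R_n^u=\inf\,\sup_P\Big(V^*(P)-\frac1n\sum_i\mathbb E\,u(X_i,Y_i)\Big),$$
where the infimum is over universally $\varepsilon$-PML mechanisms. For $\gamma>0$, put
$$d(\gamma)=\inf_\nu\,\sup_P\,\inf\big\{D(Q\|\nu):V(P,Q)\ge V^*(P)-\gamma\big\}.$$
Here $D$ is relative entropy and $\nu$ ranges over distributions on $\mathcal A$. Thus $d(\gamma)$ is the minimax source-coding redundancy [13, Ch. 13] for one output of a nearly optimal mechanism.

**Theorem 5.** *We have $\mathcal R_n^u\to0$ if and only if $d(\gamma)<\infty$ for every $\gamma>0$. More precisely:*

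*(a) if $\mathcal R_n^u<\gamma$, then $n\ge d(\gamma)/\lambda$;*

*(b) $\mathcal R_n^u\le\gamma+C\big((d(\gamma)+1)/n\big)^{1/4}$.*

*Proof.* See Appendix E. ∎

**Example 2.** If $\mathcal A$ is finite, then $d(\gamma)\le\log|\mathcal A|$. Hence order $\log|\mathcal A|$ records suffice for any fixed accuracy, whatever the input alphabet.

**Example 3.** Let $\mathcal A=\mathcal X$ and $u(x,a)=\mathbf 1\{x=a\}$. For a point mass at $x$, a $\gamma$-optimal $Q$ has $Q(x)\ge1-\gamma$. Choosing $x$ with small $\nu(x)$ gives $d(\gamma)\ge(1-\gamma)\log N-\log2$ for $\gamma<1$. On an infinite alphabet, one can therefore universally convey the optimal amount of information about each record, but one cannot universally name the records with optimal accuracy.

### B. Adversaries Who Know Other Records

If the adversary knows all other records, an exact guarantee for all $P$ is again $\varepsilon$-DP [3], [4]. A large amount of side information can nevertheless be tolerated.

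**Theorem 6.** *Let $N$ be finite, let $U$ satisfy (1), and let $s\ge0$ be an integer. There is a universally $\varepsilon$-PML mechanism with redundancy at most*
$$C\,\omega\Big(\sqrt{(N+s)\log(n+1)/n}\Big)$$
*that has the following properties for every $P$.*

*(a) Almost surely, $\mathbb P(X_i=x\mid Z,X_T)\le\lambda P(x)$ for all $i$, all $x$ and all $T\subseteq[n]\setminus\{i\}$ with $|T|\le s$.*

*(b) With probability at least $1-(n+1)^{-(N+s)}$, the same inequalities hold without the restriction on $|T|$.*

*Proof.* See Appendix F. ∎

By the chain rule, (a) bounds the leakage about any $k\le s+1$ records by $k\varepsilon$. Part (b) gives an $(\varepsilon,\delta)$-guarantee against fully informed adversaries.

## VII. Related Work

The closest work is [5], which suggested the analogy with universal coding and designs PML mechanisms for $\ell_1$-balls. Appendix F uses a mechanism of that kind as a component. Diaz et al. [14] study empirical designs for average-case privacy measures and propose merging rare symbols. Lopuhaä-Zwakenberg and Goseling [15] design mechanisms for confidence sets of distributions. These guarantees, like those in [6], [7], require the true distribution to lie in a specified set.

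Using the randomness of other records for privacy goes back to noiseless privacy [16] and Pufferfish privacy [17]. Per-record PML over a class of database distributions appears in [4]. The exchangeability argument in Lemma 1 is in the spirit of conformal prediction [18]. A private header also appears in the billboard model [19], although there each assignment is shown only to its owner.

The couplings in Lemma 2 are capacity-constrained transport plans [20]. Appendix C uses systematic sampling [21] and the standard technique of finding frequent symbols from a noisy hashed histogram. Appendix D uses a second-moment form of Assouad's method. Theorem 5 parallels the characterization of pure private learning by probabilistic representations [22]. Mixing with a data-independent output, as in Appendix F, is a known way to purify approximate differential privacy; see [23].

## VIII. Conclusion and Discussions

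For identically distributed independent records held by a curator, the utility advantage of PML requires no knowledge of the distribution, no public samples and no probability of failure. For Lipschitz $f$-informations, the cost of universality grows as $\sqrt{N/n}$ until $N$ reaches order $n^{1/3}$, and then stops growing. The assumption of a common distribution is essential, since arbitrary product distributions lead back to differential privacy.

**Future work:** We have not closed the logarithmic gap for mutual information or optimized the dependence on $\varepsilon$. We do not know whether the rates in Theorems 5 and 6 are optimal. Uniform bounds for uncountable alphabets also remain open.

## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2(a).* Mix each row of $r$ with the constant $0$ or the constant $\lambda$ so that its mean becomes $1$. The mixing weight is at most $|r_{x\bullet}-1|/\min\{1,\lambda-1\}$. Each entry of row $x$ therefore changes by at most $C|r_{x\bullet}-1|$, and the $Q$-average column error is now at most $C\beta$.

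Correct the columns in the same way, and call the result $\tilde r$. Its entries lie in $[0,\lambda]$, its column means equal $1$, and its average distance from $r$ is at most $C\beta$. The second correction changes each entry by at most $C$ times the error of its column. The row errors are therefore uniformly small:
$$\beta':=\sup_x|\tilde r_{x\bullet}-1|\le C\beta.$$
Set
$$r'(x,y)=1+t\big(\tilde r(x,y)-\tilde r_{x\bullet}\big),\qquad t=\min\Big\{\frac1{1+\beta'},\ \frac{\lambda e^{-\eta}-1}{\lambda-1+\beta'}\Big\}.$$
Since $\sum_xP(x)\tilde r_{x\bullet}=1$, all row and column means of $r'$ equal $1$. The choice of $t$ gives $0\le r'\le\lambda e^{-\eta}$. Finally, $|r'-\tilde r|\le\beta'+\lambda(1-t)\le C(\beta+\eta)$.

*Lemma 2(b).* Write $J=r\cdot(P\otimes Q)$, with $r=1$ wherever $P(x)Q(y)=0$. All row and column means under $P,Q$ equal $1$. Under $P',Q'$, they are within $\lambda\|Q-Q'\|$ and $\lambda\|P-P'\|$ of $1$, respectively. Apply (a) under $P',Q'$ and put $J'=r'\cdot(P'\otimes Q')$. The claim follows because
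$$\|J-r\cdot(P'\otimes Q')\|\le\lambda(\|P-P'\|+\|Q-Q'\|).$$

*Lemma 3.* Let $\pi_y=J(\cdot\mid y)$, with $\pi_y=P$ if $Q(y)=0$, and define $\pi'_y$ likewise. Put $t=\|J-J'\|+\|P-P'\|$. Then
$$\sum_yQ(y)\|\pi_y-\pi'_y\|\le\|J-J'\|+\|Q-Q'\|\le2\|J-J'\|.$$
By (1) and concavity, replacing each $\Phi(\pi_y,P)$ by $\Phi(\pi'_y,P')$ changes the $Q$-average by at most $\omega(2t)\le2\omega(t)$. Replacing $Q$ by $Q'$ then changes it by at most $\frac12\|Q-Q'\|\,\omega(2)\le\omega(t)$.

For the second claim, apply Lemma 2(b) to an optimal $J$ for $P$, with $Q'=Q$ and $\eta=0$. Use the first claim, and then exchange $P$ and $P'$. ∎

## Appendix B: Proof of Theorem 2

We prove a more general bound, which is also used in Appendix C. Let $0<\eta\le\varepsilon$. Let $S_0$ be an $(\eta/2)$-DP function of the shuffled records that specifies a map $\phi:\mathcal X\to[L]$. Either $\phi$ is the identity, or $U$ is an $f$-information and we use the same $f$ on $[L]$.

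*Construction.* Add Laplace noise of scale $4/(\eta n)$ to each entry of $\hat P^\phi$, and let $\tilde P$ be an $n$-type nearest to the result. The header $S=(S_0,\tilde P)$ is $\eta$-DP. Since $\hat P^\phi$ is itself an $n$-type,
$$\mathbb E\|\tilde P-\hat P^\phi\|\le8L/(\eta n).$$

Fix an optimal joint distribution $J$ for $\tilde P$, with $L$ outputs and output marginal $Q$. Round $Q$ to an $n$-type $q$ with $\|q-Q\|\le L/n$. Label the slots by a sequence $y_1,\dots,y_n$ of type $q$. All of these are functions of $S$.

Lemma 2(b) gives $\hat J\le\lambda e^{-\eta}\hat P^\phi\otimes q$ with marginals $\hat P^\phi,q$ and
$$\mathbb E\|\hat J-J\|\le C\big(L/(\eta n)+\eta\big).$$
The matrix
$$A_{lj}=\frac{\hat J(\phi(X'_l),y_j)}{n\,\hat P^\phi(\phi(X'_l))\,q(y_j)}$$
is doubly stochastic, with entries at most $\lambda e^{-\eta}/n$. By Lemma 1, the resulting slot mechanism is universally $\varepsilon$-PML.

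*Utility.* Fix $i$, let $\pi_Z$ be the posterior of $X_i$, and put $\bar J=\mathbb E[\hat J\mid S]$. Given $S$, the label $y_{\Gamma(i)}$ has law $q$. When this label is $y$, (3) gives
$$\pi_Z^\phi=\bar J(\cdot,y)/q(y)\le\lambda P^\phi.$$
Hence $\mathbb E\,\Phi(\pi_Z^\phi,P^\phi)=\mathbb E\,U(\bar J,P^\phi)$.

We have $\mathbb E\|\bar J-J\|\le\mathbb E\|\hat J-J\|$ and $U(J,\tilde P)=U^*(\tilde P)$. Both parts of Lemma 3 and Jensen's inequality now give
$$\mathbb E\,\Phi(\pi_Z^\phi,P^\phi)\ge\mathbb E\,U^*(P^\phi)-C\omega\Big(\mathbb E\|\hat P^\phi-P^\phi\|+\frac L{\eta n}+\eta\Big).\tag{4}$$

If $N\le n$, take $\phi$ to be the identity and $\eta=\varepsilon\sqrt{N/n}$. If $N>n$, a constant output has redundancy at most $\omega(2)\le2\omega(\sqrt{N/n})$. ∎

## Appendix C: Proof of Theorem 3

*Step 1: A reformulation.* Define
$$g(w)=(1-w)f(0)+wf(\lambda)-f(\lambda w),\qquad w\in[0,1].$$
This function is continuous and concave, vanishes at $0$ and $1$, and is positive in between. Call a random vector $W\in[0,1]^{\mathcal X}$ *feasible for $P$* if $\mathbb EW_x=\alpha$ for all $x$ and $\sum_xP(x)W_x=\alpha$ almost surely. Its *cost* is $\mathbb E\sum_xP(x)g(W_x)$.

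An $\varepsilon$-PML release gives the feasible vector $W_x=\alpha\pi_Z(x)/P(x)$, where we put $W_x=\alpha$ on symbols of mass zero. It satisfies
$$U(X;Z)=(1-\alpha)f(0)+\alpha f(\lambda)-\operatorname{cost}(W).\tag{5}$$
Conversely, every feasible $W$ arises from the mechanism that, on input $x$, outputs $w$ with law $\lambda w_x\,\mathbb P(W\in dw)$. Maximizing utility is thus the same as minimizing cost.

*Step 2: The map $\phi$.* Let $\eta=\varepsilon\sqrt{K/n}$. Draw $h=(h_1,h_2):\mathcal X\to[K]\times[n]$ with independent uniform values. Add Laplace noise of scale $4/(\eta n)$ to each entry of $\hat P^h$, and let $H$ consist of the $K$ buckets with the largest noisy values. Then $S_0=(h,H)$ is $(\eta/2)$-DP. Put
$$\phi(x)=\begin{cases}h(x),&h(x)\in H,\\ h_1(x),&\text{otherwise.}\end{cases}$$
This map takes values in a set of $L=2K$ *cells*, and its partition of $\mathcal X$ refines that of $h_1$.

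For every possible $H$, the Cauchy–Schwarz inequality gives
$$\|\hat P^\phi-P^\phi\|\le\|\hat P^{h_1}-P^{h_1}\|+2\sqrt K\,\|\hat P^h-P^h\|_2.$$
The expectation is therefore at most $3\sqrt{K/n}$, even though $H$ depends on the data. Data processing for $f$-divergences gives $\Phi(\pi_Z,P)\ge\Phi(\pi_Z^\phi,P^\phi)$. By (4), it remains to show that
$$\mathbb E\,U^*(P^\phi)\ge U^*(P)-C/K-C\omega(1/n).\tag{6}$$

*Step 3: Light symbols.* Let $G=\{x:P(x)\ge4/K\}$ and $\mu=P(G^c)$. Define $P'$ on the disjoint union of $G$ and the cells. It agrees with $P$ on $G$ and gives cell $b$ the mass $P(G^c\cap\phi^{-1}(b))$. We claim that
$$\mathbb E\,U^*(P')\ge U^*(P)-10\|g\|_\infty/K.\tag{7}$$
This is immediate if $\mu=0$, so assume $\mu>0$.

Fix $\phi$, and let $W$ be feasible for $P$. Place the cells consecutively on a circle of length $\mu$, as arcs of lengths $P'(b)$. Draw a uniformly rotated arc of length $\sum_{x\notin G}P(x)W_x$, and let $W'_b$ be the fraction of cell $b$ that it covers. Put $W'=W$ on $G$, and $W'_b=\alpha$ on cells of mass zero.

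The random arc has expected length $\alpha\mu$, so $\mathbb EW'_b=\alpha$. The weighted sum of the coordinates is unchanged. Hence $W'$ is feasible for $P'$.

A cell contributes to the cost only if it contains one of the two endpoints of the arc. Each endpoint is uniform on the circle, so
$$\operatorname{cost}(W')\le\operatorname{cost}(W)+\frac{2\|g\|_\infty}\mu\sum_bP'(b)^2.$$
Since $\phi$ refines $h_1$,
$$\mathbb E\sum_bP'(b)^2\le\mathbb E\sum_{j=1}^KP\big(G^c\cap h_1^{-1}(j)\big)^2\le\sum_{x\notin G}P(x)^2+\frac{\mu^2}K\le\frac{5\mu}K.$$
Together with (5), this proves (7).

*Step 4: Heavy symbols.* Let $E$ be the event that $h$ is injective on $G$ and that every noisy bucket value is within $1/K$ of its mass under $P^h$. We have $|G|\le K/4$ and $K\le n^{1/3}$. Hoeffding's inequality and the Laplace tail bound give
$$\mathbb P(E^c)\le\frac Kn+Kn\Big(2e^{-n/(2K^2)}+e^{-\eta n/(8K)}\Big)\le\frac CK.$$
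On $E$, each bucket in $h(G)$ has noisy value at least $3/K$, and at most $K/2$ buckets have such a value. Therefore $h(G)\subseteq H$.

On $E$, relabel the cell $h(x)$ of $P^\phi$ as $x$ for each $x\in G$. Relabeling and adding symbols of mass zero do not affect $U^*$. The resulting distribution is at distance
$$2P\{x\notin G:h(x)\in h(G)\}$$
from $P'$, and this quantity has expectation at most $1/n$. Lemma 3, the bound $|U^*|\le\|f\|_\infty$ on $E^c$, and (7) now give (6). ∎

## Appendix D: Proof of Theorem 4

We use the function $g$ and the feasible vectors from Appendix C.

*Step 1: A family of distributions.* Let $\bar\alpha=\min\{\alpha,1-\alpha\}$ and $c_0=g(1-\alpha)/2>0$. Define the concave function
$$\psi_t(s)=(1-\alpha)g(t+\alpha s)+\alpha g(t-(1-\alpha)s).$$
At $t=1-\alpha$, we have $\psi_t(0)=2c_0$ and $\psi_t(1)=0$. By continuity, there are $\sigma\in(0,1)$ and $0<\xi\le\bar\alpha(1-\sigma)/4$ such that $\psi_t(\sigma)\le\psi_t(0)-c_0$ whenever $|t-(1-\alpha)|\le\xi$.

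For such $t$, the points $t_0=t+\alpha\sigma$ and $t_1=t-(1-\alpha)\sigma$ lie in $[3\xi,1-3\xi]$. Concavity gives
$$\psi_t(\sigma+s)\le\psi_t(\sigma)-c_0s,\qquad0\le s\le\xi.\tag{8}$$
Let $\Lambda$ be a Lipschitz constant of $g$ on $[\xi,1-\xi]$.

Put $N'=\min\{N,\max\{N_0,\lceil n^{1/3}\rceil\}\}$. The return times of a circle rotation to a neighborhood of $0$ have bounded gaps. For large $N_0$, we can therefore choose an integer $m\in[N'/2,N')$ such that $\alpha(m+1)$ is within $\xi$ of an integer. Then $t=\alpha m-\lfloor\alpha m\rfloor$ is within $\xi$ of $1-\alpha$.

Let $k=\lfloor m/2\rfloor$, $p=1/(m+\sigma)$ and $0<\tau\le\xi$. For $\theta\in\{-1,1\}^k$, put $\chi_\theta(2j-1)=\theta_j$ and $\chi_\theta(2j)=-\theta_j$. If $m$ is odd, put $\chi_\theta(m)=0$. On $m+1$ symbols of $\mathcal X$, define
$$P_\theta(0)=p\sigma,\qquad P_\theta(x)=p\big(1+\tau\chi_\theta(x)/k\big),\quad x\in[m].$$
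For $w\in[0,1]^{m+1}$, let
$$B_\theta(w)=\frac1k\sum_{j=1}^k\theta_j(w_{2j-1}-w_{2j}),\qquad F(w)=t+\sigma(\alpha-w_0)-\tau B_\theta(w).$$
Then $|B_\theta(w)|\le1$ and $F(w)\in[\xi,1-\xi]$. The constraint $\sum_xP_\theta(x)w_x=\alpha$ is equivalent to
$$\sum_{x=1}^mw_x=\lfloor\alpha m\rfloor+F(w).\tag{9}$$

*Step 2: The cost when $\theta$ is known.* Define $e\in\mathbb R^{m+1}$ by
$$e_0=1,\qquad e_x=\frac{\bar\alpha}2\chi_\theta(x)-\frac{\sigma+\bar\alpha\tau}m,\quad x\in[m].$$
Then $\sum_xP_\theta(x)e_x=0$. Also, $|e_x|\le\bar\alpha$ for $x\in[m]$ once $m\ge4/\bar\alpha$. For $b\in\{0,1\}$, the vector $v^b=\alpha\mathbf 1+(b-\alpha)e$ therefore lies in the polytope
$$\{w\in[0,1]^{m+1}:w_0=b\text{ and (9) holds}\}.$$
It satisfies $F(v^b)=t+(\alpha-b)(\sigma+\bar\alpha\tau)$.

Draw $b\sim\mathrm{Bernoulli}(\alpha)$, and then draw a vertex $W$ of this polytope with conditional mean $v^b$. The vector $W$ is feasible. A vertex has at most one fractional coordinate, and by (9) that coordinate equals $F(W)$. Since $F$ is affine and $g$ is concave, conditioning on $b$ and using (8) gives
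$$\operatorname{cost}(W)\le p\Big(1+\frac\tau k\Big)\psi_t(\sigma+\bar\alpha\tau)\le p\Big(\psi_t(\sigma)-c_0\bar\alpha\tau+\frac{\tau\|g\|_\infty}k\Big).\tag{10}$$

*Step 3: The cost of any feasible vector.* On a slice of the cube with fixed coordinate sum, the concave function $\sum_{x=1}^mg(w_x)$ is minimized at a vertex. Under (9), it is therefore at least $g(F(w))$. Further,
$$g(F(w))\ge(1-w_0)g(t_0)+w_0g(t_1)-\Lambda\tau|B_\theta(w)|.$$
Since $\mathbb EW_0=\alpha$, every feasible $W$ satisfies
$$\operatorname{cost}(W)\ge p\Big(\psi_t(\sigma)-\Lambda\tau\,\mathbb E|B_\theta(W)|-\frac{\tau\|g\|_\infty}k\Big).\tag{11}$$

Now fix a universal mechanism and a record $i$. Let $W^\theta(Z)$ be the feasible vector for $X_i$ under $P_\theta$. By (5), (10) and (11),
$$U^*(P_\theta)-U(X_i;Z)\ge p\tau\Big(c_0\bar\alpha-\frac{2\|g\|_\infty}k-\Lambda\,\mathbb E_\theta|B_\theta(W^\theta)|\Big).\tag{12}$$

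*Step 4: The posterior cannot align with $\theta$.* Let $\theta,\theta'$ differ in one coordinate. Then
$$D(P_\theta\|P_{\theta'})=\frac{2p\tau}k\log\frac{1+\tau/k}{1-\tau/k}\le\frac{8\tau^2}{k^3}.$$
Pinsker's inequality gives $\|P_\theta^n-P_{\theta'}^n\|\le\kappa:=4\tau\sqrt{n/k^3}$.

Let $q_\theta$ be the density of $Z$ with respect to a common dominating measure, and choose versions of $W^\theta$ that take values in $[0,1]$ everywhere. The density of $Z$ given $X_i=x$ is $\lambda W^\theta_xq_\theta$. By data processing, both the laws of $Z$ and these conditional laws differ by at most $\kappa$ between $\theta$ and $\theta'$. Hence, for each $x$,
$$\mathbb E_\theta|W_x^\theta-W_x^{\theta'}|\le\int|W_x^\theta q_\theta-W_x^{\theta'}q_{\theta'}|+\int|q_\theta-q_{\theta'}|\le2\kappa.$$

Put $\Delta_j^\theta=W^\theta_{2j-1}-W^\theta_{2j}\in[-1,1]$. Flipping one coordinate of $\theta$ changes $\mathbb E_\theta[\Delta_j^\theta\Delta_l^\theta]$ by at most $4\kappa+4\kappa+\kappa=9\kappa$. For $j\ne l$, pair each $\theta$ with its flip in coordinate $j$. The average of $\theta_j\theta_l\,\mathbb E_\theta[\Delta_j^\theta\Delta_l^\theta]$ over $\theta$ is then at most $9\kappa/2$. Expanding the square gives
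$$2^{-k}\sum_\theta\mathbb E_\theta B_\theta(W^\theta)^2\le\frac1k+5\kappa.\tag{13}$$

Take $\tau=c_1\min\{1,\sqrt{k^3/n}\}$, so that $\kappa\le4c_1$. Choose $c_1\le\xi$ small and $N_0$ large. By (13) and the Cauchy–Schwarz inequality, the bracket in (12) then averages to at least $c_0\bar\alpha/2$ over $\theta$. Averaging also over $i$ yields
$$\mathcal R_n\ge c\,p\tau\ge c\min\{1/k,\sqrt{k/n}\}.$$
Since $k$ is within constant factors of $\min\{N,n^{1/3}\}$, the theorem follows. ∎

## Appendix E: Proof of Theorem 5

*(a)* Take a universal mechanism whose loss is below $\gamma$ for all $P$, and fix any distribution $P_0$. For another distribution $P$ and an output $y^n$, let $p(t)$ be the probability of $y^n$ under $P_t=(1-t)P_0+tP$. This is a polynomial in $t$. For $0<t<1$, the guarantee under $P_t$ gives
$$p'(t)=\sum_{i=1}^n\sum_x\big(P(x)-P_0(x)\big)\,\mathbb P_{P_t}(y^n\mid X_i=x)\le\lambda n\,p(t).$$
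Hence $p(1)\le e^{\lambda n}p(0)$.

Let $I$ be an independent uniform index, and let $Q_P$ be the law of $Y_I$ under $P$. Then $Q_P\le e^{\lambda n}Q_{P_0}$, so $D(Q_P\|Q_{P_0})\le\lambda n$. The law of $(X_I,Y_I)$ has marginals $P,Q_P$ and is at most $\lambda P\otimes Q_P$. Thus $V(P,Q_P)\ge V^*(P)-\gamma$. Taking $\nu=Q_{P_0}$ gives $d(\gamma)\le\lambda n$.

*(b)* Put $d=d(\gamma)+1$. We may assume $d\le n$, since $\mathcal R_n^u\le1$. Choose $\nu$ such that every $P$ has a $Q$ with $V(P,Q)\ge V^*(P)-\gamma$ and $D(Q\|\nu)\le d$. Let $k=\lceil\sqrt{n/d}\rceil\le n$ and $\eta=\varepsilon/\sqrt k$.

A tuple $a^k\in\mathcal A^k$ defines slot labels $y_1,\dots,y_n$ by cyclic repetition. Give it the score
$$v(x^n,a^k)=\max_A\frac1n\sum_{l,j}A_{lj}\,u(x_l,y_j),$$
where $A$ ranges over the matrices allowed in Definition 3. Replacing one record changes $v$ by at most $1/n$.

Draw the header $S=a^k$ with probability proportional to $\nu^k(a^k)e^{\eta nv(X',a^k)/2}$. Use a maximizing $A$, and output $Y_i=y_{\Gamma(i)}$. By Lemma 1, this mechanism is universally $\varepsilon$-PML. Its expected average gain is $\mathbb E\,v(X',S)$.

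Fix $P$ and the corresponding $Q$, and let $\tilde S\sim Q^k$ be independent of $X'$. The Gibbs variational principle gives
$$\mathbb E\,v(X',S)\ge\mathbb E\,v(X',\tilde S)-\frac{2kd}{\eta n}.$$

Let $J=r\cdot(P\otimes Q)$ be any coupling allowed in the definition of $V(P,Q)$. With the labels defined by $\tilde S$, consider the $n\times n$ array $r(X'_l,y_j)$ under uniform weights. Its row and column means have expectation $1$. Each entry of $\tilde S$ labels at most a fraction $2/k$ of the slots, so the row means have variance at most $2\lambda/k$. The column means have variance at most $\lambda/n$. Also,
$$\mathbb E\,\frac1{n^2}\sum_{l,j}r(X'_l,y_j)\,u(X'_l,y_j)=\mathbb E_Ju.$$

Apply Lemma 2(a) to this array and take $A=r'/n$. This shows that $\mathbb E\,v(X',\tilde S)\ge\mathbb E_Ju-C/\sqrt k$. Taking the supremum over $J$, the total loss is at most
$$\gamma+C\big(k^{-1/2}+k^{3/2}d/n\big)\le\gamma+C(d/n)^{1/4}.$$
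The stated equivalence follows from (a) and (b). ∎

## Appendix F: Proof of Theorem 6

For a large constant $C_1$, put
$$\beta=C_1\sqrt{\frac{(N+s)\log(n+1)}n},\qquad b=\frac{\lambda(\lambda+1)}{\lambda-1}\beta,\qquad\delta=\tfrac12(n+1)^{-(N+s)}.$$
If $b>1$, a constant output proves the theorem. Assume $b\le1$, so that also $\beta\le1$.

*Construction.* For each $n$-type $\tilde P$, fix an optimal joint distribution $r\cdot(\tilde P\otimes Q)$ with outputs in $[N]$, where $r=1$ off the support of $\tilde P\otimes Q$. Define the channel
$$M_{\tilde P}(y\mid x)=Q(y)\big((1-b)r(x,y)+b\big).$$
If $\|P-\tilde P\|\le\beta$, its output law under $P$ is at least $(1-\lambda\beta)Q$. Also, $M_{\tilde P}(y\mid x)\le(\lambda-b(\lambda-1))Q(y)$. Hence
$$M_{\tilde P}(y\mid x)\le\lambda e^{-\beta}\sum_{x'}P(x')M_{\tilde P}(y\mid x').\tag{14}$$
By Lemma 3, its utility under such a $P$ is at least $U^*(P)-C\omega(\beta)$.

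The mechanism publishes $Z=(\tilde P,Y^n)$ using one of two branches, without revealing which.

- With probability $1-\delta$, it draws an $n$-type $\tilde P$ with probability proportional to $e^{-\beta n\|\tilde P-\hat P\|/4}$, which is $\beta$-DP. It then applies $M_{\tilde P}$ independently to each record.
- With probability $\delta$, it draws two independent uniform $n$-types. The first is $\tilde P$, and $Y^n$ is a uniform sequence of the second type.

*Accurate estimates.* Fix $P$, and call $z=(\tilde P,y^n)$ *good* if $\|\tilde P-P\|\le\beta$. For good $z$, (14) and $\beta$-DP give, in the first branch,
$$\mathbb P(z\mid x_i,x_{-i})\le\lambda\sum_{x'}P(x')\,\mathbb P(z\mid x',x_{-i})\quad\text{for all }x^n.$$
Adding the data-independent branch preserves this inequality, as does averaging over any of the other records. Good outputs therefore satisfy the guarantee for every $T$.

*Inaccurate estimates.* Condition on $X_i=x$ and $X_T=x_T$, where $|T|\le s$. For large $C_1$, at least $n/2$ records remain free, and their type is within $2(s+1)/n\le\beta/4$ of $\hat P$. There are at most $(n+1)^N$ types. By (2), the first branch therefore produces an output that is not good with probability at most
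$$2^Ne^{-n\beta^2/64}+(n+1)^Ne^{-n\beta^2/8}\le\delta_0:=2(n+1)^Ne^{-n\beta^2/64}.$$

Let $z$ be such an output, and let $m(y^n)$ be the number of sequences with the type of $y^n$. In the first branch, the conditional probability of $z$ is invariant under permutations of the free coordinates of $y^n$. These permutations produce at least $m(y^n)/n^{s+1}$ distinct sequences. The first branch thus contributes at most $\delta_0n^{s+1}/m(y^n)$ to $\mathbb P(z\mid x,x_T)$.

The second branch contributes a data-independent amount $p_2(z)\ge\delta(n+1)^{-2N}/m(y^n)$. For large $C_1$, we have $\delta_0\le\delta$ and $\delta_0n^{s+1}(n+1)^{2N}\le(\lambda-1)\delta$. Consequently,
$$\mathbb P(z\mid x,x_T)\le\lambda p_2(z)\le\lambda\,\mathbb P(z\mid x_T).$$
This proves (a). The output is good with probability at least $1-\delta-\delta_0\ge1-2\delta$, which proves (b).

*Utility.* We have $U(X_i;Z)\ge U(X_i;\tilde P,Y_i)$. Consider an ideal release in which $\tilde P$ has its first-branch marginal law but is independent of $X_i$. Let $Y_i$ be drawn from $M_{\tilde P}(\cdot\mid X_i)$ when $\|\tilde P-P\|\le\beta$, and let it be constant otherwise.

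This release satisfies $\varepsilon$-PML and has utility at least $U^*(P)-C\omega(\beta)-\delta_0\,\omega(2)$. By $\beta$-DP, its joint law with $X_i$ is within $C(\beta+\delta+\delta_0)$ of the actual law of $(X_i,\tilde P,Y_i)$. Since $\delta_0\le\delta\le\beta$, Lemma 3 gives $U(X_i;Z)\ge U^*(P)-C\omega(\beta)$. ∎
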